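\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\func}[1]{\textsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newenvironment{pseudocode}{\begin{tabbing}\qquad\=\qquad\=\qquad\=\kill}{\end{tabbing}}

\title{Solving the LP Relaxation of the Subset Assignment Problem with Few Bins in Deterministic Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the subset assignment problem, each of $n$ items is stored on a subset of $d$ capacitated bins, at a cost that depends arbitrarily on the item and the subset. Ghandeharizadeh, Irani and Lam introduced the problem as a model of data placement in caches. They solved its LP relaxation in time $O(\binom{3^d}{d+1}\poly(d)\,n\log(n)\log(nC)\log(Z))$, where $C$ and $Z$ bound the costs and the sizes. We give a deterministic algorithm that finds an optimal solution of the relaxation, with at most $d$ fractional items, in time $O(2^dn\,(1+\poly(d)/\log n))$. The data are integers of any magnitude, and time is measured on a unit-cost RAM with integer division. For an absolute constant $c$, the bound is $O(2^dn)$ whenever $\log n\ge d^c$. This is optimal, because a constant fraction of the $2^dn$ costs must be read. If each item comes with a list of permitted subsets that includes the empty set, and the lists have total length $N$, the algorithm takes time $O(\poly(d)N)$ for all $n$ and $d$.
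\end{abstract}

\section{Introduction}

The \emph{subset assignment problem} of Ghandeharizadeh, Irani and Lam~\cite{GIL} has $n$ items with given sizes and $d$ bins with given capacities. A solution chooses a subset of the bins for each item and stores a copy of the item in every bin of that subset. Each of the $2^dn$ choices has its own cost, and the task is to find the cheapest solution that fits in the bins. The integral problem is NP-hard, but its linear programming relaxation has an optimal solution that splits at most $d$ items. The main result of~\cite{GIL} is an algorithm that finds such a solution in time
\[
O\left(\binom{3^d}{d+1}\poly(d)\,n\log(n)\log(nC)\log(Z)\right),
\]
where $C$ is the largest cost and $Z$ the largest size. The first factor is $2^{\Theta(d^2)}$, and the authors ask for it to be reduced to $2^{O(d)}$.

The relaxation is a linear multiple-choice knapsack problem with $d$ knapsack constraints. For fixed $d$, Zemel~\cite{Zem} solves such problems in linear time using Megiddo's multidimensional search~\cite{Meg}; see also Megiddo and Tamir~\cite{MT}. This is the earlier work closest to ours. Even with the refinements of Clarkson~\cite{Cla} and Dyer~\cite{Dye}, the search contributes a factor exponential in $d^2$. Such a factor also appears in the algorithm of Cslovjecsek et al.~\cite{CEHRW} for block-structured programs. Without replication the relaxation is a transportation problem. For that case, Tokuyama and Nakano~\cite{TN} obtain randomized time $O(dn)$ when $n$ is large compared to $d$ and the sizes are within a polynomial ratio of each other.

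We give a deterministic algorithm for the relaxation whose running time, for integer data on a unit-cost RAM with integer division, is
\[
O\left(2^d n\left(1+\frac{\poly(d)}{\log n}\right)\right).
\]
The hidden constants are absolute, and the bound does not involve the costs, sizes or capacities. It is always $O(\poly(d)2^dn)$. Once $\log n$ exceeds a fixed polynomial in $d$, it is $O(2^dn)$, which is the time needed to read the input. If the subsets permitted for each item are listed explicitly and include the empty set, the same algorithm takes time $O(\poly(d)N)$, where $N$ is the total length of the lists. For example, when an item may have at most two copies, the time is $O(\poly(d)n)$. The bound of~\cite{GIL} for this case is $O(d^{O(d)}n\log(n)\log(nC)\log(Z))$. Theorem~\ref{thm:main} states these results formally.

General methods for linear programming already avoid the factor $2^{\Theta(d^2)}$, but they pay elsewhere. The ellipsoid method~\cite{GLS}, applied to the Lagrangian dual, makes a number of passes over the input that is polynomial in $d$ and in the length of the numbers. The exact oracle algorithm of Dadush, V\'egh and Zambelli~\cite{DVZ} depends on a condition number of the data. The randomized interior point method of Dong, Lee and Ye~\cite{DLY} takes time $\widetilde O(\poly(d)N\log(1/\epsilon))$ for relative accuracy $\epsilon$. Tardos's algorithm~\cite{Tar} has no dependence on the magnitudes of the costs, sizes and capacities, and the same is true of the bound for general linear programs in the recent preprint~\cite{LTF}. Both of these bounds are far from linear in $n$.

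Our algorithm is a prune-and-search method in the tradition of~\cite{Meg,Zem}. It does not locate the optimum exactly with respect to one hyperplane at a time. It locates the optimum approximately and then discards variables by a proximity argument, as in~\cite{Tar,CGST}. Approximate location uses the algorithms of Gr\"otschel, Lov\'asz and Schrijver~\cite{GLS} and of Frank and Tardos~\cite{FT}, accelerated by table lookup~\cite{ADKF}. We add a way of finding the distance to the optimum in linear time when $n$ is large, a choice of subproblem that forces progress, and a recursion that works on only a few bins until the instance has become small.

\subsection{Motivation}

In the application studied in~\cite{GIL}, the bins are the memory banks of a cache and the items are key-value pairs. Extra copies of an item make recovery from a failure cheaper and may make writes more expensive. The resulting costs have no useful structure, and the number of items is very large. Since the placement is recomputed as the workload changes, one would like the optimization to cost no more than a few scans of the cost table.

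Our result shows that this is asymptotically possible when $n$ is large compared to $d$, with a number of scans that does not grow with $d$. The result is a theoretical one. Its constants are enormous, and we have not tried to reduce them. We do not know whether time $O(2^dn)$ can be achieved for all $n$ and $d$.

\section{Problem Definition}

There are $n\ge2$ items and $d\ge1$ bins. Item $p$ has a positive integer $\size(p)$, and bin $i$ has a nonnegative integer capacity $B_i$. We identify a subset $S$ of the bins with its incidence vector in $\{0,1\}^d$. Each item has a list of permitted subsets, which includes $\emptyset$ and is sorted by the code $\sum_{i\in S}2^{i-1}$. An \emph{option} is a pair $(p,S)$ with $S$ on the list of $p$, and it has an integer $\cost(p,S)$. The number of options is $N$. In the unrestricted problem, $N=2^dn$.

Following~\cite{GIL}, we absorb unused space with one extra item per bin. The extra item for bin $i$ has size $B_i+1$ and the two subsets $\emptyset$ and $\{i\}$, both of cost $0$. The relaxation is then to minimize $\sum_{p,S}\cost(p,S)\,x(p,S)$ subject to
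\begin{equation}\label{eq:lp}
\sum_S x(p,S)=\size(p)\ \text{ for all }p,\qquad
\sum_{p,S}x(p,S)\,S=B,\qquad x\ge0.
\end{equation}
An item is \emph{fractional} if more than one of its variables is positive.

Addition, subtraction, multiplication, integer division, comparison and memory access take unit time. Every number computed by the algorithm has length polynomial in $d$, $\log n$ and the length of the largest input number. Medians are found in linear time~\cite{BFPRT}. Logarithms are in base $2$, and $\|\cdot\|$ is the maximum norm.

\section{Preliminaries}

The algorithm searches for optimal prices for the bins. In each iteration it chooses an affine subspace of prices on which most options are dominated, and it recursively finds the best prices $z$ in that subspace. If $z$ is not optimal, the algorithm locates the optimum up to an error much smaller than its distance from $z$. It then deletes the options that are too expensive there. This section develops the facts about prices that these steps need.

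Let $\cV=\{-1,0,1\}^d$ and set
\[
\Delta=d!,\qquad K=2d\Delta,\qquad \gamma=3\Delta,\qquad
\pi=(\gamma^{-1},\dots,\gamma^{-d}).
\]
Call a nonzero integer vector \emph{short} if its norm is at most $\Delta$. The first three facts below follow from Cramer's rule, and the fourth from $\Delta/(\gamma-1)\le1/2$.
\begin{enumerate}
\item[(F1)] If a vector of $\cV$ is a combination of linearly independent vectors of $\cV$, the coefficients have absolute value at most $\Delta$ and a common denominator at most $\Delta$.
\item[(F2)] Any $d+1$ vectors of $\cV$ satisfy a nontrivial linear relation with integer coefficients of absolute value at most $\Delta$.
\item[(F3)] A line defined by equations $v\cdot t=0$ with $v\in\cV$ contains a short vector.
\item[(F4)] A nontrivial combination of distinct powers of $\gamma$, with integer coefficients of absolute value at most $\Delta$, is nonzero. For every short $t$ we have $0<|\pi\cdot t|<1$.
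\end{enumerate}

\subsection{Prices}

A \emph{flat} is the solution set in $\R^d$ of a system of equations $v_i\cdot y=\zeta_i$ with linearly independent $v_i\in\cV$. The system may be empty. A \emph{price instance} consists of items with positive integer sizes, nonempty lists and rational costs, a vector $b\in\pi+\mathbb Z^d$, and a flat $\Phi$. The task is to minimize over $\Phi$ the convex function
\[
F(y)=\sum_p\size(p)\max_S\bigl(S\cdot y-\cost(p,S)\bigr)-b\cdot y .
\]
We write $V$ for the linear space parallel to $\Phi$. The \emph{initial instance} has the items of~\eqref{eq:lp}, $b=B+\pi$ and $\Phi=\R^d$. Up to sign, it is the Lagrangian dual of the relaxation with slightly perturbed capacities.

An item with a single option $(p,S)$ can be \emph{absorbed}: we remove it and subtract $\size(p)S$ from $b$. This changes $F$ by a constant.

The \emph{slack} of an option at $y$ is
\[
s_y(p,S)=\max_T\bigl(T\cdot y-\cost(p,T)\bigr)-\bigl(S\cdot y-\cost(p,S)\bigr)\ge0,
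\]
and the option is \emph{tight} at $y$ if its slack is zero. Since $T-S\in\cV$,
\begin{equation}\label{eq:lip}
|s_y(p,S)-s_{y'}(p,S)|\le d\,\|y-y'\|.
\end{equation}
If $(p,S_p)$ is tight at $y$ for each $p$, then $\sum_p\size(p)S_p-b$ is a subgradient of $F$ at $y$.

\subsection{Sufficient Families}

A \emph{family} is a set of options that contains at least one option of every item. For a family $A$, let
\[
H_A(u)=\sum_p\size(p)\max_{S:\,(p,S)\in A}S\cdot u-b\cdot u .
\]
This function can only increase when $A$ grows. If $A$ is the family of options tight at $y$, then $H_A(u)$ is the derivative of $F$ at $y$ in direction $u$.

\begin{definition}
A family $A$ is \emph{sufficient} if $H_A(u)>0$ for every nonzero $u\in V$. A price instance is \emph{proper} if the family of all its options is sufficient.
\end{definition}

Properness does not depend on the costs, and it is preserved when the flat is translated or made smaller. The initial instance is proper. Indeed, each original item contributes at least $0$ because it has the subset $\emptyset$, and $(B_i+1)\max(0,u_i)-(B_i+\pi_i)u_i>0$ whenever $u_i\neq0$.

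The proofs of Lemmas~\ref{lem:decomp}--\ref{lem:table} are in the Appendix.

\begin{lemma}\label{lem:decomp}
Every nonzero $u\in\R^d$ is a positive combination $\sum_i\alpha_it_i$ of at most $d$ short vectors such that, for all $v\in\cV$ and all $i$, $v\cdot u\ge0$ implies $v\cdot t_i\ge0$. For every nonempty collection of subsets $S$, we then have $\max_SS\cdot u=\sum_i\alpha_i\max_SS\cdot t_i$.
\end{lemma}

\begin{lemma}\label{lem:suff}
\begin{enumerate}
\item[(a)] If a family $A$ is not sufficient, then $H_A(t)<0$ for some short $t\in V$.
\item[(b)] A point of $\Phi$ is a minimizer if and only if the options tight at it form a sufficient family.
\item[(c)] A price instance has a minimizer if and only if it is proper, and the minimizer is then unique.
\end{enumerate}
\end{lemma}

We denote the minimizer by $y^*$. By part~(b), deleting options that are not tight at $y^*$ changes neither $y^*$ nor the slacks of the other options there. The next lemma adapts the sensitivity argument of Cook et al.~\cite{CGST}. Its bound does not depend on the items.

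\begin{lemma}\label{lem:prox}
Suppose that two proper instances differ only in their costs and in the right-hand sides of their flat equations, each by at most $\epsilon$. Then their minimizers are at distance at most $K\epsilon$.
\end{lemma}

\subsection{Searching with Subgradients}

The following lemma combines the results of~\cite{GLS} and~\cite{FT} in the form we need.

\begin{lemma}\label{lem:search}
Suppose that an oracle maps each rational query $t\in V$ to a rational vector $g(t)$. Given $L$, a deterministic procedure makes $\poly(d,L)$ queries of encoding length $\poly(d,L)$ and performs $\poly(d,L)$ other operations, with the following guarantee. For every $t^*\in V$ of encoding length at most $L$, some query $t$ satisfies $g(t)\cdot t^*\ge g(t)\cdot t$.
\end{lemma}

In particular, if the oracle returns subgradients of a convex function, then the value of the function at some query is at most its value at $t^*$. When the costs are small integers and there are very many options, such an oracle can run faster than a scan of the options.

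\begin{lemma}\label{lem:table}
Consider a family of at most $M$ options of $n'$ items, where $M\ge2$, with integer costs in $[0,K^{d+7}]$. Suppose that it is supplied in $q$ batches, each listed item by item. Each batch can be stored separately, in constant time per option, so that the following holds. For any $u$ of encoding length $\poly(d)$, an option of the family maximizing $S\cdot u-\cost(p,S)$ can be found for every item $p$ in total time $\poly(d)(qn'+M/\log M)$.
\end{lemma}

\section{The Algorithm}

The recursion is indexed by a level $\ell\ge0$, which records how far the instance has shrunk. The parameters of level $\ell$ are
\begin{align*}
M=M_\ell&=(n+d)2^{d-\ell}, & \lambda&=\min(\ell,d), & j&=1000+\lceil16\log(\lambda+1)\rceil,\\
k&=\min(\ell+j,d), & m&=2^j, & \theta&=M/m^2 .
\end{align*}
Both $k$ and $m$ are bounded by $\poly(\lambda+1)$, whatever the value of $d$, and $k$ is nondecreasing in $\ell$.

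\begin{definition}
A price instance \emph{has level $\ell$} if it is proper, it has integer costs, it has at most $n+d$ items and at most $M$ options, every item has at least two options, and its flat equations involve only the first $k$ coordinates.
\end{definition}

A \emph{class} is a maximal set of options of one item whose subsets agree on bins $k+1,\dots,d$. Its members are consecutive in the list of the item. We cut a class of $a$ options into $\lceil a/m\rceil$ \emph{groups} of at most $m$ options. A \emph{pair} $e$ consists of two options $(p,S)$ and $(p,T)$ of the same group. It has the vector $v_e=S-T$ and the offset $\delta_e=\cost(p,S)-\cost(p,T)$, so that
\begin{equation}\label{eq:res}
v_e\cdot y-\delta_e=s_y(p,T)-s_y(p,S).
\end{equation}
There are at most $Mm/2$ pairs, and their vectors involve only the first $k$ coordinates. A pair is \emph{destroyed} when one of its options is deleted.

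Algorithm~\ref{alg:solve} computes the minimizer of an instance $\cI$ of level $\ell$. In its base case $F$ is linear, so properness forces $\Phi$ to be a point.

\begin{algorithm}
\begin{pseudocode}
\textbf{if} $\cI$ has no items, \textbf{return} the only point of $\Phi$\\
Form the groups.\\
\textbf{repeat}\\
\> $\Psi=\func{FindFlat}(\cI)$\\
\> $z=\func{Solve}(\func{Restrict}(\cI,\Psi),\ \ell+j-2)$\\
\> Run $\func{Prune}(\cI,z)$. (It reports that $z=y^*$ or deletes options from $\cI$.)\\
\textbf{until} \func{Prune} reports that $z=y^*$\\
\textbf{return} $z$
\end{pseudocode}
\caption{$\func{Solve}(\cI,\ell)$}
\label{alg:solve}
\end{algorithm}

\subsection{Finding a flat on which few options matter}

A pair \emph{crosses} a flat if its vector is not in the span of the coefficient vectors of the flat's equations. If the pair does not cross, then~\eqref{eq:res} is constant on the flat. \func{FindFlat} adds equations to those of $\Phi$ until few pairs cross. The right-hand side of each new equation is the median of many estimates, made from disjoint sets of pairs.

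\begin{algorithm}
\begin{pseudocode}
$\Psi=\Phi$\\
\textbf{while} at least $\theta$ pairs cross $\Psi$\\
\> Start with an empty sequence of piles.\\
\> \textbf{for} each pair $e$ that crosses $\Psi$\\
\>\> Put $e$ on the first pile whose span does not contain $v_e$,\\
\>\>\> or on a new last pile if there is none.\\
\> Let $v$ be the vector of any pair on the last pile.\\
\> \textbf{for} each pile $J$\\
\>\> Let $\zeta_J$ be the value of $v\cdot y$ on $\{y\in\Psi: v_e\cdot y=\delta_e\text{ for all }e\in J\}$.\\
\> Add to $\Psi$ the equation $v\cdot y=\zeta$, where $\zeta$ is a median of the $\zeta_J$.\\
\textbf{return} $\Psi$
\end{pseudocode}
\caption{$\func{FindFlat}(\cI)$}
\label{alg:flat}
\end{algorithm}

Here the \emph{span of a pile} is the span of the vectors of its pairs together with the coefficient vectors of $\Psi$. These vectors are linearly independent, so a pile has at most $k$ pairs. A pair was rejected by every pile before its own. Hence $v$ lies in the span of every pile, and $\zeta_J$ is well defined.

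The while loop runs at most $k$ times. At all times the span of a pile contains the span of the next pile. Piles of equal size are therefore consecutive and have equal spans, and it is enough to test $v_e$ against the first pile of each size. Thus \func{FindFlat} takes time $\poly(k)Mm$.

$\func{Restrict}(\cI,\Psi)$ makes a copy of $\cI$ with flat $\Psi$. In each nonempty group that has no pair crossing $\Psi$, one option has the smallest slack in the group everywhere on $\Psi$. The procedure keeps only that option. It then absorbs all items that have a single option. If $\cI$ has $n'\ge1$ items, this takes time $\poly(k)Mm+\poly(d)n'$.

\begin{lemma}\label{lem:restrict}
$\func{Restrict}(\cI,\Psi)$ has level $\ell+j-2$, and its minimizer is the minimizer of $F$ on $\Psi$.
\end{lemma}

\begin{proof}
On $\Psi$ the objective changes only by a constant. So the minimizer is unchanged, and the new instance is proper by Lemma~\ref{lem:suff}. It remains to count its options.

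Fewer than $\theta$ groups have a crossing pair, and they contribute at most $\theta m=M/m$ options. Every other group contributes at most one. If $k=\ell+j$, there are at most $(n+d)2^{d-k}=M/m$ classes, and hence at most $2M/m$ groups. Otherwise $k=d$, and each item is a single class. An item with one group and no crossing pair is absorbed. An item that was given several groups had $a>m$ options and received at most $2a/m$ groups, so these items have at most $2M/m$ groups in total. In both cases at most $3M/m\le M_{\ell+j-2}$ options remain.
\end{proof}

\subsection{Finding options that can be deleted}

In this subsection we are given a point $z\in\Phi$ and a proper instance with $n'\ge1$ items and at most $M$ options, where $M\ge2$. Let $\rho=\|z-y^*\|$. Both procedures below run in time
\begin{equation}\label{eq:time}
O(M)+\poly(d)\left(n'+\frac{M}{\log M}\right).
\end{equation}
All slacks at a given point $y$ can be computed within this bound. If $M\ge2^d$, we first tabulate $S\cdot y$ for all $S$. If $M<2^d$, direct evaluation takes time $O(dM)=O(d^2M/\log M)$.

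The first task is to estimate $\rho$. Imagine admitting the options in order of their slack at $z$. We show that $\rho$ is roughly the slack at which the admitted options become sufficient. A binary search for this slack would need $\log M$ tests of sufficiency, which is too many. We therefore stop the binary search early and finish with a single application of Lemma~\ref{lem:search}.

\begin{lemma}\label{lem:scale}
In time~\eqref{eq:time} one can either establish that $z=y^*$ or compute $\sigma>0$ with $\sigma/d\le\rho\le K\sigma$.
\end{lemma}

\begin{proof}
Consider the options in order of their slack at $z$, with ties broken by position in the input. The algorithm does not sort them. Let $A_0$ be the family of options tight at $z$, and let $A_o$ be the initial segment of the order that ends with option $o$. If $A_0$ is sufficient, then $z=y^*$. Otherwise, let $o^*\notin A_0$ be the first option for which $A_{o^*}$ is sufficient, and let $\sigma>0$ be its slack at $z$.

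The options tight at $y^*$ form a sufficient family, so one of them is $o^*$ or comes after it. By~\eqref{eq:lip}, $\sigma\le d\rho$. Next, lower the cost of each option of $A_{o^*}$ by its slack at $z$. This makes all of $A_{o^*}$ tight at $z$, so $z$ becomes the minimizer. Lemma~\ref{lem:prox} gives $\rho\le K\sigma$. It remains to find $o^*$.

To test whether a family $A$ is sufficient, apply Lemma~\ref{lem:search} to subgradients of $H_A$, with $L=\poly(d)$ large enough for all short vectors. By Lemma~\ref{lem:suff}(a), $A$ fails to be sufficient exactly when some query has $H_A(t)<0$. Values and subgradients are computed by Lemma~\ref{lem:table}, with all costs equal to zero. Let $P=\poly(d)$ be $d$ times the bound on the number of queries.

Test $A_0$ first, and suppose that it is not sufficient. We maintain an insufficient initial segment $A$ and the segment $U$ that follows it, with $o^*\in U$. Initially $A=A_0$, and $U$ contains all other options. While $|U|>\max(1,M/P)$, select the first $\lfloor|U|/2\rfloor$ options of $U$, store them as a new batch $U'$, and test $A\cup U'$. If it is sufficient, drop the stored batch and set $U=U'$. Otherwise, move $U'$ from $U$ to $A$. The sets $U$ and $U'$ are kept listed item by item. There are $O(\log P)$ steps, and $|U|$ decreases geometrically. Selection and storage therefore take $O(M)$ time in total, and the tests take time $\poly(d)(n'+M/\log M)$.

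Now apply Lemma~\ref{lem:search}, with the same $L$, to the following oracle. For $t\in V$, let $o(t)$ be the first option of $U$ with $H_{A_{o(t)}}(t)\ge0$. This option exists and does not come after $o^*$. The oracle returns $g(t)=\sum_p\size(p)S_p-b$, where $S_p$ maximizes $S\cdot t$ among the options of $p$ in $A_{o(t)}$.

The family $A^-=A_{o^*}\setminus\{o^*\}$ is not sufficient, so $H_{A^-}(t^*)<0$ for some short $t^*\in V$. If $o(t)\ne o^*$, then $A_{o(t)}\subseteq A^-$, and
\[
g(t)\cdot t^*\le H_{A^-}(t^*)<0\le H_{A_{o(t)}}(t)=g(t)\cdot t .
\]
By Lemma~\ref{lem:search}, this cannot hold for every query. So $o^*$ is the latest of the options $o(t)$ in the order.

To compute $o(t)$, first obtain the maximum of $S\cdot t$ over $A$ for every item from Lemma~\ref{lem:table}. Evaluate $S\cdot t$ directly on $U$. Admit the first half of the candidates, updating the item maxima and their weighted sum in constant time per option. If $H(t)\ge0$ for the admitted options, undo these updates and continue in the first half. Otherwise keep them and continue in the second half. When one candidate is left, it is $o(t)$, and we admit it. The work on $U$ is $O(d|U|)$ per query, and hence $O(P|U|)=O(M+P)$ in total. The remaining work is $\poly(d)(n'+M/\log M)$.
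\end{proof}

Once the scale is known, the slacks can be rounded to $\poly(d)$ bits.

\begin{lemma}\label{lem:prune}
There is a procedure $\func{Prune}(\cI,z)$ that runs in time~\eqref{eq:time} and reports whether $z=y^*$. If $z\ne y^*$, it deletes every option whose slack at $y^*$ exceeds $\rho/K^{d+2}$, and it deletes no option that is tight at $y^*$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scale}, and suppose that it returns $\sigma$. Delete the options with $s_z>dK\sigma$. By~\eqref{eq:lip}, none of them is tight at $y^*$.

Let $\mu=\sigma/K^{d+5}$. Form a rounded instance with the remaining options, the flat $V$, and the costs $\lfloor s_z(p,S)/\mu\rfloor$. It is proper, and its costs lie in $[0,K^{d+7}]$. Let $\hat u$ be its minimizer, and let $A$ be the family of options tight at $\hat u$. The equations of $V$, together with the equations expressing ties between options of the same item in $A$, have rank $d$. Otherwise some nonzero $u\in V$ would have $H_A(-u)=-H_A(u)$, contrary to the sufficiency of $A$. By Cramer's rule, $\hat u$ has encoding length $\poly(d)$. Apply Lemma~\ref{lem:search} to subgradients of the rounded objective, computed by Lemma~\ref{lem:table}. The query with the smallest value is $\hat u$.

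The substitution $y=z+\mu u$ shows that $y'=z+\mu\hat u$ is the minimizer on $\Phi$ for the costs
\[
\cost(p,S)-s_z(p,S)+\mu\lfloor s_z(p,S)/\mu\rfloor .
\]
These are within $\mu$ of the true costs, so $\|y'-y^*\|\le K\mu$ by Lemma~\ref{lem:prox}. Delete every option whose slack at $y'$, under the true costs, exceeds $dK\mu$. By~\eqref{eq:lip}, the options tight at $y^*$ survive. Moreover, the slack at $y^*$ of every survivor is at most
\[
2dK\mu\le\frac{2d^2\rho}{K^{d+4}}\le\frac{\rho}{K^{d+2}}.\qedhere
\]
\end{proof}

\subsection{Number of iterations of the main loop}

If $z\ne y^*$, then one of the medians chosen by \func{FindFlat} is wrong by an amount that \func{Prune} can detect. Half of the piles gave estimates that are at least as wrong.

\begin{lemma}\label{lem:progress}
Consider an iteration of \func{Solve} in which $z\ne y^*$. There is a flat that is crossed by $X\ge\theta$ of the current pairs, such that \func{Prune} destroys at least $X/(2k)$ of these pairs.
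\end{lemma}

\begin{proof}
Let $v_i\cdot y=\zeta_i$, for $i=1,\dots,r$, be the equations added by \func{FindFlat}. Here $1\le r\le d$, since $\Psi=\Phi$ would give $z=y^*$. Put $E_i=|v_i\cdot y^*-\zeta_i|$ and $\tau=\rho/K^{d+2}$. The point $z$ minimizes $F$ on $\Psi$, and $y^*$ minimizes $F$ on the translate of $\Psi$ through $y^*$. Lemma~\ref{lem:prox} gives $\max_iE_i\ge\rho/K=K^{d+1}\tau$. So there is a first index $i$ with $E_i>K^i\tau$.

Consider the flat just before equation $i$ was added. It is crossed by $X\ge\theta$ pairs, which form at least $X/k$ piles. Each of its equations is violated at $y^*$ by at most $K^{i-1}\tau$. Since $\zeta_i$ is a median, at least half of the piles $J$ satisfy $|v_i\cdot y^*-\zeta_J|\ge E_i$. Fix such a pile.

Write $v_i$ as a combination of the coefficient vectors of the flat and the vectors of the pairs in $J$. By~(F1), there are at most $d$ coefficients, each of absolute value at most $\Delta$. The number $\zeta_J$ is the same combination of the right-hand sides and the offsets. If every $e\in J$ had $|v_e\cdot y^*-\delta_e|\le\tau$, we would get
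\[
|v_i\cdot y^*-\zeta_J|\le d\Delta K^{i-1}\tau<E_i .
\]
So some $e\in J$ has $|v_e\cdot y^*-\delta_e|>\tau$. By~\eqref{eq:res}, one of its options has slack greater than $\tau$ at $y^*$, and \func{Prune} deletes that option.
\end{proof}

The flat in Lemma~\ref{lem:progress} can change from one iteration to the next. We measure progress by counting independent sets of pairs, which accounts for all flats at once.

\begin{lemma}\label{lem:iter}
The main loop of \func{Solve} runs at most $2^{j/4}$ times.
\end{lemma}

\begin{proof}
Call a set $I$ of current pairs \emph{independent} if its vectors span a space of dimension $|I|$, and give it weight $\theta^{-|I|}$. Let $W$ be the total weight of the independent sets, including the empty set. An independent set has at most $k$ members, so
\[
1\le W\le\left(1+\frac{Mm}{2\theta}\right)^k\le m^{3k}.
\]

Consider an iteration with $z\ne y^*$ and the flat given by Lemma~\ref{lem:progress}. For the analysis, draw an independent set $I$ with probability proportional to its weight. Fix a crossing pair $e$, and map each independent set $I\not\ni e$ to one that contains $e$, as follows. If $I+e$ is independent, map $I$ to it. Otherwise $v_e$ is a combination of the vectors of $I$, and some crossing pair $f\in I$ has a nonzero coefficient. In that case, map $I$ to $I-f+e$.

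An image has at most one preimage of the first kind, whose weight is $\theta$ times its own. It has at most $X$ preimages of the second kind, each of the same weight as itself. Hence $\Pr[e\notin I]\le(\theta+X)\Pr[e\in I]$. Since $X\ge\max(1,\theta)$, this gives $\Pr[e\in I]\ge1/(3X)$.

The expected number of destroyed pairs in $I$ is therefore at least $1/(6k)$. Since $|I|\le k$, the set $I$ contains a destroyed pair with probability at least $1/(6k^2)$. So the iteration multiplies $W$ by at most $1-1/(6k^2)$, and the number of iterations is at most
\[
1+18k^3\ln m\le14k^3j\le14j^4(\lambda+1)^3\le2^{j/4}.
\]
Here we used $k\le(\lambda+1)j$, $\lambda+1\le2^{j/16}$, and $14j^4\le2^{j/16}$ for $j\ge1000$.
\end{proof}

An instance of level $\ell$ with $M_\ell<2$ has no items. Downward induction on $\ell$, using Lemmas~\ref{lem:restrict}, \ref{lem:prune} and~\ref{lem:iter}, now shows that \func{Solve} terminates and returns $y^*$.

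\subsection{Recovering an assignment}\label{sec:recover}

We absorb the items of the initial instance that have a single option, and run \func{Solve} to obtain its minimizer $y^*$. The cost of any solution $x$ of~\eqref{eq:lp} is $\sum_{p,S}s_{y^*}(p,S)x(p,S)$ plus a constant. It is therefore enough to find a solution that uses only options tight at $y^*$. We keep only these options. There may be many of them, so we thin them out with artificial costs.

In each round, absorb the items that have a single option, assigning each entirely to that option. Let $R$ be the number of options left, and stop if $R<6d$. Otherwise, match the options within each item into as many disjoint couples as possible. This gives at least $R/3$ couples. Color the couples with colors $1,\dots,2d$ as evenly as possible. In each couple of color $i$, give one option the cost $\gamma^i$. Give all other options cost $0$. Run \func{Solve} with these costs on the flat $\R^d$, and keep only the options tight at its minimizer. By Lemma~\ref{lem:suff}(b), the options kept always form a sufficient family, so every instance is proper.

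\begin{lemma}\label{lem:recover}
Each completed round deletes at least $R/12$ options. When the rounds stop, the remaining items can be assigned in time $\poly(d)$ so as to complete an optimal solution of the relaxation with at most $d$ fractional items.
\end{lemma}

\begin{proof}
Let $y$ be the minimizer found in a round. If both options of a couple of color $i$ survive, then $v\cdot y=\gamma^i$ for some $v\in\cV$. By~(F2) and~(F4), this happens for at most $d$ colors. Every couple of the other colors loses an option. Thus at least $d\lfloor R/(6d)\rfloor\ge R/12$ options are deleted.

At the end we have a sufficient family $A$ of fewer than $6d$ options, and $b=B'+\pi$, where the integer vector $B'$ is $B$ minus the load of the absorbed items. We claim that~\eqref{eq:lp} is feasible for the remaining items, the options $A$ and the vector $B'$. If it is not, a hyperplane separates $B'$ from the polytope of achievable loads. This gives a vector $u$ at which
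\[
H^0(u)=\sum_p\size(p)\max_{S:\,(p,S)\in A}S\cdot u-B'\cdot u
\]
is negative. By Lemma~\ref{lem:decomp}, $H^0(t)<0$ for some short $t$, and so $H^0(t)\le-1$. Then $H_A(t)=H^0(t)-\pi\cdot t<0$ by~(F4), contrary to sufficiency.

The remaining system has $O(d)$ variables and constraints, with coefficients in $\{0,1\}$. Tardos's algorithm~\cite{Tar} solves a linear program with a number of operations polynomial in the encoding length of its matrix alone. It therefore finds a solution in time $\poly(d)$, and Gaussian elimination makes the solution basic. A basic solution has at most $d$ more positive variables than there are items, so at most $d$ items are fractional. Every option used is tight at $y^*$ for the original costs, so the solution is optimal.
\end{proof}

\subsection{Analysis of the running time}

Let $\phi(M)=M(1+d^{c_0}/\log(2M))$, where $c_0$ is a sufficiently large absolute constant. Whenever $M/2^i\ge1$,
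\begin{equation}\label{eq:phi}
\phi(M/2^i)\le(i+1)2^{-i}\phi(M).
\end{equation}

\begin{lemma}\label{lem:solve}
On an instance of level $\ell$ with $M_\ell\ge2$, \func{Solve} takes time $\poly(\lambda+1)\,\phi(M_\ell)$.
\end{lemma}

\begin{proof}
Consider a call with $n'\ge1$ items. Apart from recursion, one iteration takes time
\[
\poly(k)Mm+\poly(d)\left(n'+\frac M{\log M}\right).
\]
This also covers the $\poly(d)$ cost of a recursive call that has no items. We have $n'\le\min(n+d,M)=2^{-(d-\lambda)}M$ and $d\le(\lambda+1)(d-\lambda+1)$. Since $2^{-(d-\lambda)}\poly(d-\lambda+1)=O(1)$, the term $\poly(d)n'$ is at most $\poly(\lambda+1)M$. By Lemma~\ref{lem:iter}, the work of the whole call, apart from recursion, is $\poly(\lambda+1)\phi(M)$.

All calls at the same depth have the same level. A call makes at most $2^{j/4}\le2^{(j-2)/2}$ recursive calls, each of which raises the level by $j-2$. So there are at most $2^{i/2}$ calls of level $\ell+i$. By~\eqref{eq:phi}, the total time is at most
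\[
\sum_{i\ge0}2^{i/2}\poly(\lambda+i+1)\,(i+1)2^{-i}\,\phi(M_\ell)\le\poly(\lambda+1)\,\phi(M_\ell).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Consider the subset assignment problem with $n\ge2$ items, $d$ bins, integer data and $N\le2^dn$ listed options, where every item may be assigned to $\emptyset$. On a unit-cost RAM with integer division, a deterministic algorithm finds an optimal solution of the LP relaxation with at most $d$ fractional items in time
\[
O\left(\min\left\{2^dn\left(1+\frac{\poly(d)}{\log n}\right),\ \poly(d)\,N\right\}\right).
\]
In particular, there is an absolute constant $c$ such that the time is $O(2^dn)$ whenever $\log n\ge d^c$.
\end{theorem}

\begin{proof}
Run the procedure of Section~\ref{sec:recover}, which is correct by Lemma~\ref{lem:recover}. Make the first call of \func{Solve} at level $\ell_0=\lfloor\log(M_0/(N+2d))\rfloor\ge0$. In a round with $R$ options, make the call at level $\lfloor\log(M_0/R)\rfloor\ge\ell_0$. Since $R$ decreases geometrically, each level is used by $O(1)$ of these calls. The work between calls consists of computing slacks, absorbing items and forming couples, and it is within the bound of Lemma~\ref{lem:solve}. The total time is therefore at most
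\[
\poly(d)+\sum_{\ell\ge\ell_0:\ M_\ell\ge2}\poly(\min(\ell,d)+1)\,\phi(M_\ell).
\]
By~\eqref{eq:phi}, the sum is $O(\phi(M_0))$. Since $M_0\le2^dn(1+d/\log n)$, this gives the first bound. The sum is also at most $\poly(d)\phi(M_{\ell_0})$. Since $M_{\ell_0}<2(N+2d)$, this gives the second.

Finally, we check the lengths of the numbers. Vectors are kept over a common denominator. By~(F1), the right-hand side of a new flat equation is a combination of cost differences and earlier right-hand sides that adds $\poly(d)$ bits. A flat has at most $d$ equations, however deep the recursion, and every point returned by \func{Solve} is the solution of $d$ such equations. The queries have length $\poly(d)$. All other numbers are indices, table codes, sums of simple expressions in these numbers and the input, or numbers internal to the cited polynomial-time subroutines.
\end{proof}

The bound $O(2^dn)$ cannot be improved for the unrestricted problem. Take unit sizes, unit costs and capacities $n$. Suppose that a deterministic algorithm does not read $\cost(p,S)$ and does not assign $p$ entirely to $S$. Then its answer becomes wrong when that cost is changed to $0$. It must therefore read at least $(2^d-1)n$ costs.

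\appendix

\section{Proof of Lemma~\ref{lem:decomp}}

\begin{proof}
Consider the cone of all $t$ such that $v\cdot t\ge0$ for every $v\in\cV$ with $v\cdot u\ge0$. It contains $u$. It lies in an orthant, so it is generated by its extreme rays. By~(F3), each extreme ray contains a short vector, and Carath\'eodory's theorem gives the decomposition. If $S$ maximizes $S\cdot u$ in a collection of subsets, then $(S-T)\cdot u\ge0$ for every $T$ in the collection. Hence $S$ also maximizes $S\cdot t_i$ for each $i$, which proves the second statement.
\end{proof}

\section{Proof of Lemma~\ref{lem:suff}}

\begin{proof}
(a) Take a nonzero $u\in V$ with $H_A(u)\le0$, and decompose it by Lemma~\ref{lem:decomp}. For each coefficient vector $v$ of the flat we have $\pm v\cdot u\ge0$, so every $t_i$ lies in $V$. Since $H_A(u)=\sum_i\alpha_iH_A(t_i)$, some $t_i$ has $H_A(t_i)\le0$. This value is an integer minus $\pi\cdot t_i$, so by~(F4) it is not zero.

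(b) If the options tight at $y$ are not sufficient, part~(a) gives a direction in $V$ along which $F$ decreases. If they are sufficient, the derivative of $F$ at $y$ is positive in every nonzero direction in $V$. By convexity, $y$ is then the unique minimizer.

(c) Let $A$ be the family of all options, and fix $y_0\in\Phi$. The difference $F(y_0+u)-H_A(u)$ is bounded. So if $A$ is sufficient, the sublevel sets of $F$ on $\Phi$ are bounded, and $F$ attains its minimum. Conversely, if there is a minimizer, then $A$ contains a sufficient family by part~(b). Uniqueness was shown in~(b).
\end{proof}

\section{Proof of Lemma~\ref{lem:prox}}

\begin{proof}
Let $y$ and $y'$ be the minimizers, and let $A$ and $A'$ be the families tight at them in their respective instances. Suppose that $u=y'-y$ has $\|u\|>2d\Delta\epsilon$. In the decomposition of Lemma~\ref{lem:decomp}, some coefficient $\alpha_i$ exceeds $2\epsilon$. Let $t=t_i$.

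Suppose that $v\in\cV$ and $v\cdot t>0$. Then $v\cdot u>0$, since otherwise the lemma applied to $-v$ would give $v\cdot t\le0$. Every term of the decomposition therefore has a nonnegative product with $v$, and $v\cdot u\ge\alpha_i\,v\cdot t>2\epsilon$. We have shown that
\begin{equation}\label{eq:sign}
v\in\cV\ \text{ and }\ v\cdot u\le2\epsilon\quad\Longrightarrow\quad v\cdot t\le0 .
\end{equation}

Each coefficient vector $v$ of the flats has $|v\cdot u|\le\epsilon$, so $t\in V$ by~\eqref{eq:sign}. If $(p,S)\in A$ and $(p,T)\in A'$, then in terms of the costs of the first instance,
\[
(S-T)\cdot y\ge\cost(p,S)-\cost(p,T)\ge(S-T)\cdot y'-2\epsilon .
\]
By~\eqref{eq:sign}, $S\cdot t\le T\cdot t$. Summing over the items gives $H_A(t)+H_{A'}(-t)\le0$. This is impossible, because $A$ and $A'$ are both sufficient.
\end{proof}

\section{Proof of Lemma~\ref{lem:search}}

\begin{proof}
We use two published results.
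\begin{itemize}
\item \cite[Theorem~6.4.1]{GLS}. Let a polyhedron in $\R^d$ be defined by inequalities of encoding length at most $\varphi$ and be given by a strong separation oracle with answers of polynomially bounded length. A deterministic algorithm finds a point of the polyhedron, or asserts that it is empty, in oracle time polynomial in $d$ and $\varphi$.
\item \cite{FT}. Given $g\in\mathbb Q^d$ and an integer $D\ge2$, one can compute an integer vector $\hat g$ with $\|\hat g\|\le2^{4d^3}D^{d(d+2)}$ such that $\hat g\cdot x$ and $g\cdot x$ have the same sign for all integer $x$ with $\|x\|_1\le D-1$. This takes $\poly(d,\log D)$ arithmetic operations on numbers of polynomial length.
\end{itemize}

Run the first algorithm with $\varphi=O(d+L)$, large enough to describe any single point of encoding length at most $L$. When it asks about a point $t\notin V$, answer with the coefficient vector of an equation of $V$ that $t$ violates, signed so that its product with $t$ is positive. When it asks about $t\in V$, query our oracle. If $g(t)=0$, the guarantee holds and we stop. Otherwise, answer with the vector $\hat g$ obtained from $g(t)$ by the second result. Choose $D$ so that, for every $t^*$ of encoding length at most $L$, some positive multiple of $t-t^*$ is an integer vector of $1$-norm less than $D$. A value of $\log D$ polynomial in $d$, $L$ and the length of $t$ suffices. The lengths of our answers then have a fixed polynomial bound.

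Halt the algorithm if it exceeds its time bound, which is $\poly(d,L)$. If it outputs a point of $V$, query that point as well.

Suppose that some $t^*\in V$ of encoding length at most $L$ satisfies $g(t)\cdot t^*<g(t)\cdot t$ for all queries $t$. Then every answer strictly separated the point in question from $t^*$. So the run is a valid run for the polyhedron $\{t^*\}$, and it outputs $t^*$ within its time bound. The last query is then $t=t^*$, for which the strict inequality fails.
\end{proof}

\section{Proof of Lemma~\ref{lem:table}}

\begin{proof}
A subset and its cost can be encoded together as a nonzero integer of $\beta=\poly(d)$ bits. Let $h=\lfloor(\log M)/(2\beta)\rfloor$. If $h\le1$, then $\log M\le\poly(d)$, and a direct scan of the options meets the bound.

Otherwise, cut the options of each item in each batch into chunks of $h$, the last of which may be shorter. Concatenate the codes in each chunk into one integer, which is less than $2^{h\beta}\le\sqrt M$. This takes constant time per option and produces at most $M/h+qn'$ chunks.

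Given $u$, compute the best entry and its value for every possible chunk. This takes time $\poly(d)\,h\sqrt M\le\poly(d)M/\log M$. Then find the best option of each item with one table lookup per chunk. Since $h\ge(\log M)/(4\beta)$, the total time is $\poly(d)(qn'+M/\log M)$.
\end{proof}

\end{document}
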